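# Minimax Regret with Unbounded Weights, Random Features and Arbitrarily Dependent Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In fixed design online learning, a learner sees $T$ feature vectors in $\mathbb R^d$ and then predicts their binary labels one at a time under logarithmic loss. For logistic regression the minimax regret is logarithmic in $T$ even with unbounded weights, but the known proofs need independent labels. We study experts obtained by exponentially tilting an *arbitrary* known source on $\{-1,1\}^T$. On a worst-case design their regret can be linear in $T$. We show that drawing the features at random, after the source is fixed, prevents this. For fixed $d\ge3$ and i.i.d. features uniform on the sphere, the largest average minimax regret over all sources is $(d+1)\log T+O(1)$. With weights of norm at most $R\ge1$ it is
$$\tfrac d2\log(T\min\{R,T\})+\tfrac12\log\min\{\log(eR),T^2\}+O(\log\log T),$$
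so it keeps growing until $\log R\approx T^2$. In the same setting with unbounded weights, sources with bounded conditional odds have regret $(d-1)\log T+O(1)$, and chain conditional random fields of fixed order with $K$ unknown couplings have regret $(d+K-1)\log T+O(1)$. For Gaussian features, unbounded weights and every $d\le T/2$, the largest average regret is $\log\binom T{d+1}+O(\log 2d)$.

## I. Introduction

Prediction under logarithmic loss is a game of $T$ rounds. In its *fixed design* form, the learner is first shown the features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$. In round $t$ it announces a distribution $Q(\cdot|y^{t-1})$, sees the label $y_t\in\{-1,1\}$, and pays $-\log Q(y_t|y^{t-1})$. An expert is a distribution on label sequences and is charged in the same way. The minimax regret against a class $\mathcal H$ of experts is
$$r_T^*(\mathcal H|\mathbf x^T)=\inf_Q\max_{y^T}\log\frac{\sup_{P\in\mathcal H}P(y^T|\mathbf x^T)}{Q(y^T)}.$$

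Drmota, Jacquet, Wu and Szpankowski [10] showed that for logistic regression this quantity stays logarithmic in $T$ when the weight vector $\mathbf w\in\mathbb R^d$ is unbounded. This fails when an adversary reveals the features online [12]. The explanation in [10] is geometric. About $T^{d-1}$ *splittable* label sequences receive probability close to one from large weights, and for features on the sphere they determine the regret. For other designs, [10] bounds the regret through the pseudo-dimension.

Both arguments treat the labels as independent given the features. Labels in a text, an image or a network are usually dependent, and the standard model for them is
$$P(y^T|\mathbf x^T,\mathbf w)\ \propto\ \mu(y^T)\exp\Big(\sum_{t=1}^Ty_t\langle\mathbf w,\mathbf x_t\rangle\Big),\tag{1}$$
where the *source* $\mu$ carries the dependence. The uniform source gives logistic regression with weight $2\mathbf w$. An Ising source gives autologistic regression [4], and a Markov source gives a conditional random field [14]. A source that is uniform on a set imposes hard constraints, for example that $y^T$ encode a path or a matching.

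For (1) the dimension alone gives no control: one weight can make each of the $2^T$ sequences almost certain (Remark 1). We therefore ask whether random features are enough to keep the regret logarithmic, and how much dependence can cost.

*a) Our Contribution:* We determine the cost of arbitrary dependence. The source is known to the learner and is fixed before the features are drawn. Items 1, 3 and 4 concern fixed $d\ge3$ and i.i.d. features uniform on the sphere.

1. With unbounded weights, the largest average regret over all sources is $(d+1)\log T+O(1)$ (Theorem 1). Dependence thus costs up to $2\log T$ beyond the splittable sequences, whatever the value of $d$. The upper bound also covers adversarial features perturbed by uniform noise.
2. For Gaussian features and unbounded weights the answer is $\log\binom T{d+1}+O(\log2d)$, uniformly in $d\le T/2$ (Theorem 2).
3. We find the largest average regret for every weight bound $R\ge1$, up to $O(\log\log T)$ (Theorem 3). It was asked in [10] how the coefficient of $\log T$ varies with $R$. For the worst source it rises from $d/2$ to $d$ as $R$ grows to $T$. It stays at $d$ for all larger polynomial $R$, and then rises again, reaching $d+1$ at $\log R\approx T^2$.
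4. With unbounded weights, the value $(d-1)\log T+O(1)$ from [10] holds for every source with bounded conditional odds, and is an upper bound under any hard constraints (Theorem 4). It extends to chain conditional random fields of fixed order whose couplings are unknown and unbounded (Theorem 5).

The upper bounds come from one operation. We move the scores $\langle\mathbf w,\mathbf x_t\rangle/\|\mathbf w\|$ by about $1/T$ toward the label sequence being counted. This makes the sequence robustly optimal, and it costs only a constant factor for all $2^T$ sequences together. The results are information-theoretic, and we make no claim about running time.

*b) Related Work:* For independent labels, Qian, Rakhlin and Zhivotovskiy [19] give a predictor with regret $O(d\log T)$ on every design. Chardon, Pathak and Zhivotovskiy [6] obtain the bound $\log\sum_{i\le d}\binom Ti$ through hyperplane arrangements. The dependence on $R$ is studied in [11] and [9]. For $d\geq2$ and features uniform in the ball, [9] finds $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$ when $R\le T/\log^{4.5}T$. Estimation of bounded weights in (1) with an Ising source is studied in [8]. We know of no earlier logarithmic regret bound for (1) with an unrestricted source and unbounded weights.

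Our problem is also related to the smoothed analysis of Pareto optima. With one arbitrary and one random linear objective, their expected number is $O(T^2)$ [2], and the binary order attains this in expectation [3]. We use that order in Lemma 3, where we need the expected logarithm. With $d$ random objectives, Moitra and O'Donnell [17] prove $O(T^{2d})$. Through (4) below, this would give regret $2d\log T+O(1)$ for features with independent coordinates of bounded density. Black and Criado [5] bound the number of vertices in random planar projections of lattice polytopes.

We use the Gumbel-max representation (see [18]), the density shifting familiar from perturbed-leader algorithms [13], and Lueker's idea of rounding a fractional knapsack solution with nearly neutral items [15].

## II. Problem Formulation

We write $y$ for $y^T$ and $X$ for the matrix with rows $\mathbf x_t$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For a source $\mu$ on $\{-1,1\}^T$ and $\theta\in\mathbb R^T$ let
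$$G_\theta(y)=\frac{\mu(y)e^{\langle\theta,y\rangle}}{\sum_{y'}\mu(y')e^{\langle\theta,y'\rangle}}.$$
The expert (1) is $G_{X\mathbf w}$. Sums and maxima over sequences are taken on the support of $\mu$. The function $\theta\mapsto\log G_\theta(y)$ is concave, and its gradient satisfies
$$q=y-\mathbf E_{Y\sim G_\theta}Y,\qquad 0\le y_tq_t\le2.\tag{2}$$

For $W\subset\mathbb R^d$ the Shtarkov sum is
$$S(W)=\sum_y\sup_{\mathbf w\in W}G_{X\mathbf w}(y).$$
It is subadditive in $W$, and by [20] the minimax regret equals $\log S(W)\ge0$. We study
$$\bar r_T^*(\mu,R)=\mathbf E\log S(\|\mathbf w\|\le R),\qquad \rho_T(R)=\sup_\mu\bar r_T^*(\mu,R),$$
where the expectation is over the features. All upper bounds are proved for $\mathbf ES$. They therefore hold for the average regret by Jensen's inequality. By Markov's inequality they also hold with probability $1-\epsilon$ after adding $\log(1/\epsilon)$.

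We use three kinds of features.

- *$V$-smooth* features, with $V\ge2$, are independent and lie in the unit ball, and for every unit vector $\mathbf u$ each $\langle\mathbf u,\mathbf x_t\rangle$ has a unimodal density bounded by $V$. Arbitrary vectors of norm at most $1/2$, perturbed by independent noise uniform in a ball of radius $\sigma\le1/2$, are $O(1/\sigma)$-smooth.
- *Spherical* features are i.i.d. uniform on the unit sphere, with $d\ge3$ fixed. The density of $\langle\mathbf u,\mathbf x_t\rangle$ is proportional to $(1-r^2)^{(d-3)/2}$, so they are $O(1)$-smooth.
- *Gaussian* features are i.i.d. $N(0,I_d)$.

Unless stated otherwise, $c$, $C$ and implied constants depend only on $d$.

As in [10], $y$ is *splittable* if some $\mathbf w$ satisfies $y_t\langle\mathbf w,\mathbf x_t\rangle>0$ for all $t$. For features in general position, Cover [7] showed that the number of splittable sequences is
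$$2\sum_{i<d}\binom{T-1}i.\tag{3}$$
If $\mu$ has full support, scaling $\mathbf w$ shows that each of them contributes $1$ to $S(\mathbb R^d)$.

## III. Main Results

### A. Unbounded Weights and Arbitrary Sources

**Theorem 1.** *For $V$-smooth features and every source, $\mathbf ES(\mathbb R^d)\le CV^dT^{d+1}$. For spherical features with fixed $d\ge3$,*
$$\rho_T(\infty)=(d+1)\log T+O(1).$$

*a) Upper Bound:* Let $\psi(y)=\log\mu(y)+\gamma_y$, where the $\gamma_y$ are i.i.d. standard Gumbel variables independent of $X$. Then $G_\theta(y)$ is the probability that $y$ maximizes $\psi+\langle\theta,\cdot\rangle$. Moving the supremum inside this probability gives
$$S(W)\le\mathbf E_\gamma\,\#\{y:\ y\text{ maximizes }\psi+\langle X\mathbf w,\cdot\rangle\text{ for some }\mathbf w\in W\}.\tag{4}$$
We bound the expected count for each fixed $\psi$. By continuity we may omit $\mathbf w=0$.

The first lemma lets every sequence have its own shift.

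**Lemma 1.** *Let the features be $V$-smooth, $\|\mathbf v\|=1$ and $0<\delta\le1$. There is a random vector $\eta$, whose coordinates are independent, lie in $[-2,2]$ and have densities at most $V$, such that for all measurable $f_y\ge0$,*
$$\mathbf E\sum_yf_y(X\mathbf v+\delta y)\le e^{2\delta VT}\,\mathbf E\sum_yf_y(\eta).$$

*Proof.* Let $\phi_t$ be the density of $\langle\mathbf v,\mathbf x_t\rangle$, and put $\phi_t^*(r)=\max\{\phi_t(r-\delta),\phi_t(r+\delta)\}$. The superlevel sets of $\phi_t$ are intervals, so those of $\phi_t^*$ have measure larger by at most $2\delta$. Hence $1\le\int\phi_t^*\le1+2\delta V$. For every $y$, the density of $X\mathbf v+\delta y$ is at most $\prod_t\phi_t^*$. Normalize this product to obtain the law of $\eta$. □

Call $y$ *$\delta$-stable for $\eta$ at scale $\beta>0$* if
$$\psi(y)+\beta\langle\eta,y\rangle\ge\psi(y')+\beta\langle\eta,y'\rangle+\beta\delta\qquad\text{for all }y'\ne y.$$

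**Lemma 2.** *The number of sequences that are $\delta$-stable for $\eta$ at some scale in $[a,b]$ is at most*
$$1+\min\Big\{2\|\eta\|_1/\delta,\ \sqrt{\|\eta\|_1\log(b/a)/\delta}\Big\}.$$

*Proof.* At most one sequence is stable at a given scale. List the sequences as $y^{(1)},\dots,y^{(m)}$ with scales $\beta_1<\dots<\beta_m$, and put $\ell_i=\langle\eta,y^{(i)}\rangle$. Adding the stability inequalities of two consecutive sequences gives
$$(\beta_{i+1}-\beta_i)(\ell_{i+1}-\ell_i)\ge(\beta_{i+1}+\beta_i)\delta.$$
For $\beta'>\beta$ we have $\frac{\beta'-\beta}{\beta'+\beta}\le\min\{1,\frac12\log\frac{\beta'}\beta\}$. Therefore
$$\ell_{i+1}-\ell_i\ge\delta,\qquad(\ell_{i+1}-\ell_i)\log(\beta_{i+1}/\beta_i)\ge2\delta.$$
Since $\ell_m-\ell_1\le2\|\eta\|_1$, summing the first inequality gives the first bound. Summing square roots of the second and applying Cauchy–Schwarz gives the other. □

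Now take $\delta=1/(VT)$ and a $\delta$-net of the unit sphere with at most $C\delta^{1-d}$ points. Suppose that $y$ maximizes $\psi+\beta\langle X\mathbf u,\cdot\rangle$ with $\|\mathbf u\|=1$, and let $\mathbf v$ be a net point within $\delta$ of $\mathbf u$. The vector $\theta=X\mathbf v+2\delta y$ satisfies $y_t(\theta-X\mathbf u)_t\ge\delta$ for every $t$. Hence $y$ is $2\delta$-stable for $\theta$ at scale $\beta$.

Apply Lemma 1 with shift $2\delta$, letting $f_y$ indicate that $y$ is $2\delta$-stable at some scale in $[a,b]$. Then apply Lemma 2 with $\|\eta\|_1\le2T$, and sum over the net. By (4),
$$\mathbf ES(a\le\|\mathbf w\|\le b)\le C(VT)^{d-1}\Big(1+\min\big\{VT^2,\ T\sqrt{V\log(b/a)}\big\}\Big).\tag{5}$$
The case $a=0$, $b=\infty$ is the upper bound of Theorem 1.

*b) Lower Bound:* Give $z\in\{0,1\}^n$ the rank $N(z)=\sum_t2^{t-1}z_t$. Call $z$ a *record* for $\theta\in\mathbb R^n$ if $\langle\theta,z\rangle>\langle\theta,z'\rangle$ for every $z'$ of smaller rank. Let $m(\theta)$ be the number of records.

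**Lemma 3.** *If the $\theta_t$ are i.i.d. with a density at least $p>0$ on $[0,1/2]$, then $\mathbf E\log m(\theta)\ge2\log n-C_p$, where $C_p$ depends only on $p$.*

*Proof.* We may assume $n\ge2$. Let $U$ be independent of $\theta$ and uniform on $[0,L]$, where $L=pn/64$. Let $z$ be the sequence of least rank with $\langle\theta,z\rangle\ge\sum_t\theta_t^+-U$. It is a record, and it can be found greedily. Start with slack $s_n=U$, and for $t=n,\dots,1$ put
$$(z_t,s_{t-1})=\begin{cases}(0,\ s_t-\theta_t^+)&\text{if }\theta_t^+\le s_t,\\(1,\ s_t)&\text{otherwise.}\end{cases}$$
The final slack is $s_0=U+\langle\theta,z\rangle-\sum_t\theta_t^+\ge0$. Given $\theta$, it equals one of $m(\theta)$ fixed translates of $U$, so its conditional density is at most $m(\theta)/L$. Thus $\mathbf E[s_0|\theta]\ge L/(2m(\theta))$, and Jensen's inequality gives
$$\mathbf E\log m(\theta)\ge\log\frac L{2\,\mathbf Es_0}.$$

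It remains to show that $\mathbf Es_0=O(1/n)$. While the slack exceeds $1/2$, each $\theta_t\in[1/4,1/2]$ lowers it by at least $1/4$. By Chernoff's bound, the first $\lceil n/2\rceil$ steps contain at least $pn/16=4L$ such values, except with probability $e^{-pn/64}$.

Condition on a slack of at most $1/2$ after these steps. From then on $\mathbf E[s_{t-1}|s_t]\le s_t-ps_t^2/2$. The means $e_t$ therefore satisfy $e_{t-1}\le e_t-pe_t^2/2$, so $1/e_{t-1}\ge1/e_t+p/2$. Altogether $\mathbf Es_0\le2/(p\lfloor n/2\rfloor)+Le^{-pn/64}$. □

Let the features be spherical or Gaussian, with $d\le T/2$, and put $n=\lfloor T/(2d)\rfloor$. Write $y=(y',2z-\mathbf 1)$ with $z\in\{0,1\}^n$, and split $X$ into $X'$ and $X''$ accordingly. Consider the sources
$$\mu_M(y)\propto\exp\big(-M^{2N(z)}\big).$$

For each $y'$ that is splittable for $X'$, choose a unit vector $\mathbf u(y')$ that splits it and depends only on $X'$. Let $z$ be a record for $X''\mathbf u(y')$, and take $\mathbf w=M^{2N(z)+1}\mathbf u(y')$. As $M\to\infty$, the source suppresses all sequences of higher rank, because their penalty is of larger order than $\|\mathbf w\|$. Among the remaining sequences the penalty is of smaller order than $\|\mathbf w\|$, and $y$ uniquely maximizes the linear term. Thus $G_{X\mathbf w}(y)\to1$, and
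$$\liminf_{M\to\infty}S(\mathbb R^d)\ge\sum_{y'\text{ splittable}}m\big(X''\mathbf u(y')\big).$$

Apply Fatou's lemma, concavity of the logarithm, (3), and Lemma 3 conditionally on $X'$. We obtain
$$\rho_T(\infty)\ge\log\binom{T-n-1}{d-1}+2\log n-C_p\ge\log\binom T{d+1}-O(1).\tag{6}$$
For the last step, $n+1\le T/d$ gives
$$\binom{T-n-1}{d-1}\Big/\binom T{d-1}=\prod_{i=0}^{d-2}\Big(1-\frac{n+1}{T-i}\Big)\ge\frac19.$$
Indeed the product is at least $1/2$ for $d\le2$ and at least $(1-2/d)^{d-1}$ for $d\ge3$. Also $n\ge T/(4d)$ and $\binom T{d+1}\le(T/d)^2\binom T{d-1}$. For Gaussian features the constant in (6) is absolute. This completes the proof of Theorem 1. □

**Remark 1.** Some randomness of the design is necessary. Use $\mu_M$ with $n=T$, and let the first coordinate of $\mathbf x_t$ be $2^{t-T}$. Every sequence is then a record, so the regret tends to $T\log2$ as $M\to\infty$.

### B. Gaussian Features in Growing Dimension

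A net is wasteful when $d$ grows. For Gaussian features we can replace it by a random shift.

**Theorem 2.** *For Gaussian features and $1\le d\le T/2$, with an absolute implied constant,*
$$\rho_T(\infty)=\log\binom T{d+1}+O(\log2d).$$

Together with (3), this shows that if $d/T\to\tau\in(0,1/2)$, then for all sources of full support the average regret per round tends to the binary entropy of $\tau$.

*Proof.* The lower bound is (6). For the upper bound we use the conic intrinsic volumes $v_0,\dots,v_T$ of a polyhedral cone $\mathcal C\subset\mathbb R^T$. They form a probability vector and have the following two properties [1], [16].

- If $\mathcal C$ is not a subspace and $\mathcal L$ is a uniformly random $d$-dimensional subspace, then $\Pr(\mathcal C\cap\mathcal L\ne\{0\})=2(v_{T-d+1}+v_{T-d+3}+\cdots)$.
- For $g\sim N(0,I_T)$, the law of $\operatorname{dist}^2(g,\mathcal C)$ is the mixture $\sum_jv_{T-j}\chi_j^2$.

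Put $\lambda=d/(T+1-d)<1$, and define $\sigma$ by $\lambda=(1+\sigma^{-2})^{-1/2}$. Then $\sigma^2\le\lambda/(1-\lambda)\le d$. The two properties give
$$\Pr(\mathcal C\cap\mathcal L\ne\{0\})\le2\lambda^{1-d}\sum_jv_{T-j}\lambda^j=2\lambda^{1-d}\,\mathbf Ee^{-\operatorname{dist}^2(g,\mathcal C)/2\sigma^2}.\tag{7}$$
This also holds trivially for $\mathcal C=\mathbb R^T$.

Fix $\psi$ and let
$$\mathcal C_y=\{\theta:\ \langle\theta,y-y'\rangle\ge0\text{ whenever }\psi(y')\ge\psi(y)\}.$$
If $y$ is counted in (4), then the range of $X$, which is a uniformly random subspace, meets $\mathcal C_y\setminus\{0\}$. The cone $\mathcal C_y$ contains the orthant with sign pattern $y$.

Let the $\xi_t$ be independent with $\Pr(\xi_t\ge r)=e^{-r^2/2\sigma^2}$ for $r\ge0$, and write $y\circ\xi=(y_t\xi_t)_t$. Let $\pi$ be the point of $\mathcal C_y$ nearest to $g$. If $\xi_t\ge|\pi_t-g_t|$ for all $t$, then $g+y\circ\xi-\pi$ lies in that orthant. Therefore
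$$e^{-\operatorname{dist}^2(g,\mathcal C_y)/2\sigma^2}\le{\Pr}_\xi(g+y\circ\xi\in\mathcal C_y).\tag{8}$$

On the event in (8), the vector $\eta=g+y\circ\xi+y/T$ satisfies $\langle\eta,y-y'\rangle\ge2/T$ for all $y'\ne y$ with $\psi(y')\ge\psi(y)$. For fixed $\eta$, the sequences $y$ with this property have $2/T$-separated values of $\langle\eta,y\rangle$. There are thus at most $1+T\|\eta\|_1$ of them.

Let $\phi$ be the density of $g_1+\xi_1+1/T$. It is a mixture of unit normal densities with positive means, so $\phi(r)\le\phi(|r|)$. For every $y$, the density of $\eta$ is therefore at most $\prod_t\phi(|\eta_t|)$. Since $\Pr(g_1+\xi_1>0)=\frac12+\frac12\mathbf Ee^{-g_1^2/2\sigma^2}=\frac{1+\lambda}2$, we have
$$1\le\int\phi(|r|)\,dr\le1+\lambda+\frac1T,\qquad\int|r|\,\phi(|r|)\,dr=O(\sqrt d).$$
Integrating $1+T\|\eta\|_1$ against the product gives
$$\sum_y\Pr(g+y\circ\xi\in\mathcal C_y)=O\big(\sqrt d\,T^2(1+\lambda)^T\big).$$
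By Stirling's formula, $\lambda^{1-d}(1+\lambda)^T=O(\sqrt d)\binom T{d-1}$. Now (4), (7) and (8) yield
$$\mathbf ES(\mathbb R^d)=O(dT^2)\binom T{d-1}=O(d^3)\binom T{d+1},$$
with absolute constants throughout. □

### C. Bounded Weights: Two Phase Transitions

**Theorem 3.** *For spherical features with fixed $d\ge3$, uniformly in $1\le R\le\infty$,*
$$\rho_T(R)=\frac d2\log\big(T\min\{R,T\}\big)+\frac12\log\min\{\log(eR),T^2\}+O(\log\log T).$$
*In the upper bound the error term is $O(1)$.*

For $\gamma>0$, the coefficient of $\log T$ is thus $\frac d2(1+\min\{\gamma,1\})$ when $R=T^\gamma$, and $d+\min\{\gamma/2,1\}$ when $R=\exp(T^\gamma)$.

*a) Upper Bound:* For moderate weights we work with the probabilities themselves and reduce to a single ray. For $\eta\in\mathbb R^T$ and an interval $I$ let
$$\Sigma(\eta,I)=\sum_y\sup_{\beta\in I}G_{\beta\eta}(y),\qquad F(\beta)=\log\sum_y\mu(y)e^{\beta\langle\eta,y\rangle}.$$
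The function $F$ is convex, $|F'|\le\|\eta\|_1$, and $F'(\infty)=\max_y\langle\eta,y\rangle$.

**Lemma 4.** *For $0\le a\le b<\infty$,*
$$\Sigma(\eta,[a,b])\le2e\Big(1+\sqrt{(b-a)(F'(b)-F'(a))}\Big),$$
$$\Sigma(\eta,[a,\infty))\le e\Big(1+\int_a^\infty\big(F'(\infty)-F'(\beta)\big)\,d\beta\Big).$$

*Proof.* Let $k$ be the least positive integer with $k^2\ge(b-a)(F'(b)-F'(a))$. Cut $[a,b]$ into $k$ parts of equal length, and also into $k$ parts with equal increments of $F'$. The common refinement has at most $2k$ endpoints, and on each of its pieces $F$ is within $1$ of its chord. So $G_{\beta\eta}(y)$ is at most $e$ times its value at some endpoint. Summing over $y$ and the endpoints gives the first bound.

For the second, note that $\frac d{d\beta}\log G_{\beta\eta}(y)\le F'(\infty)-F'(\beta)$. Cut $[a,\infty)$ into pieces over which the right side integrates to at most $1$, and compare with the left endpoints. □

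**Lemma 5.** *Let the features be spherical, and let $\eta$ be as in Lemma 1 with $\delta=1/T$. For $a\ge0$ and $b\ge\max\{a,1\}$,*
$$\mathbf ES(\|\mathbf w\|\ge a)\le CT^{d-1}\,\mathbf E\Sigma(\eta,[a,\infty)),$$
$$\mathbf ES(a\le\|\mathbf w\|\le b)\le C(bT)^{(d-1)/2}\,\mathbf E\Sigma(\eta,[a/2,b]).$$

*Proof.* If $\|\mathbf u-\mathbf v\|\le1/T$, then (2) gives $G_{\beta X\mathbf u}(y)\le G_{\beta(X\mathbf v+y/T)}(y)$. A $1/T$-net and Lemma 1 prove the first bound.

For the second, put $\epsilon=(dbT)^{-1/2}$. There is a set of at most $C\epsilon^{1-d}$ unit vectors such that every $\mathbf w$ in the shell has the form
$$\mathbf w=\beta(\mathbf v+\zeta),\qquad\zeta\perp\mathbf v,\quad\|\zeta\|\le\epsilon,\quad\beta\in[a/2,b],$$
with $\mathbf v$ in the set. Fix $\mathbf v$ and $y$, and put $\theta=X\mathbf v+y/T$. Let $\hat\beta$ be the smallest maximizer of $G_{\beta\theta}(y)$ on $[a/2,b]$, and let $q$ be the gradient (2) at $\hat\beta\theta$. Both depend on $X$ only through $X\mathbf v$.

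We have $X\mathbf w-\hat\beta\theta=(\beta-\hat\beta)\theta+\beta(X\zeta-y/T)$. Optimality of $\hat\beta$ gives $(\beta-\hat\beta)\langle q,\theta\rangle\le0$, and (2) gives $\langle q,y\rangle\ge\|q\|^2/2$. Let $\mathbf x_t^\perp$ be the component of $\mathbf x_t$ orthogonal to $\mathbf v$, and put $Z=\sum_tq_t\mathbf x_t^\perp$. By concavity,
$$\frac{G_{X\mathbf w}(y)}{G_{\hat\beta\theta}(y)}\le e^{\beta\langle q,X\zeta-y/T\rangle}\le1+\exp\Big(b\epsilon\|Z\|-\frac{b\|q\|^2}{2T}\Big).\tag{9}$$
The right side does not involve $\beta$ or $\zeta$.

Given $X\mathbf v$, the $\mathbf x_t^\perp$ are independent, centered and of norm at most one. In an orthonormal basis of $\mathbf v^\perp$, we have $\|Z\|\le\max_{s\in\{-1,1\}^{d-1}}\langle s,Z\rangle$. Hoeffding's lemma therefore gives
$$\mathbf E\big[e^{b\epsilon\|Z\|}\,\big|\,X\mathbf v\big]\le2^{d-1}e^{db^2\epsilon^2\|q\|^2/2}=2^{d-1}e^{b\|q\|^2/2T}.$$
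So the right side of (9) has conditional mean at most $2^d$. Apply Lemma 1 with $f_y(\eta)=\sup_{\beta\in[a/2,b]}G_{\beta\eta}(y)$, and sum over $\mathbf v$. □

Since $\|\eta\|_1\le2T$, Lemmas 4 and 5 give, for every source and every $R\ge1$,
$$\mathbf ES(\|\mathbf w\|\le R)\le C(RT)^{d/2}.\tag{10}$$
For $R>T$, use (10) on $\|\mathbf w\|\le T$ and (5) on $T\le\|\mathbf w\|\le R$. This proves the upper bound of Theorem 3.

*b) Lower Bound for $R\le\exp(\log^2T)$:* Because $\log S\ge0$, it suffices here and in part c) to bound $S$ from below with probability $1-O(1/T)$. We assume that $T$ is large.

First let $R\le T/\log^2T$, and take the memoryless source $\mu(y)\propto\exp(-\frac R4\sum_ty_t)$. Let $\mathbf w$ and $\mathbf w'$ have norms in $[R/2,R]$. The slab
$$\big|\langle\mathbf w,\mathbf x\rangle-R/4\big|\le\|\mathbf w\|/(8R)$$
has probability at least $c/R$. On it $\langle\mathbf w,\mathbf x\rangle/\|\mathbf w\|\in[1/8,5/8]$, so the conditional second moment matrix of $\mathbf x$ is at least $cI_d$. On the slab the log-odds of a label under $\mathbf w$ lie in $[-1/4,1/4]$, so the Bhattacharyya coefficient of the two label distributions is at most $1-c\min\{1,\langle\mathbf w-\mathbf w',\mathbf x\rangle^2\}$. By independence,
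$$\mathbf E\sum_y\sqrt{G_{X\mathbf w}(y)G_{X\mathbf w'}(y)}\le\exp\Big(-\frac{cT}R\min\{1,\|\mathbf w-\mathbf w'\|^2\}\Big).$$

Let $W$ be a maximal $\sqrt{R/T}\log T$-separated subset of this shell of weights. Then $|W|\asymp(RT)^{d/2}/\log^dT$, and
$$S(W)\ge|W|-\sum_{\mathbf w\ne\mathbf w'}\sum_y\min\{G_{X\mathbf w}(y),G_{X\mathbf w'}(y)\}.$$
The double sum has mean at most $|W|^2e^{-c\log^2T}$. Hence $S(W)\ge|W|/2$ with the required probability. Since $\rho_T$ is nondecreasing, this proves the lower bound for all $R\le\exp(\log^2T)$.

*c) Lower Bound for $R>\exp(\log^2T)$:* Write $y=(y',2z-\mathbf 1)$ as before, now with $n=\lfloor T/2\rfloor$. The block $y'$ will reveal the direction of $\mathbf w$, and $z$ will reveal its length.

Put $J=\lceil\log_2T\rceil$. Divide the coordinates of $z$ into classes $j=0,\dots,J$ of nearly equal size, and let $\omega_t=2^{-j}$ on class $j$. Define
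$$A(z)=\sum_t\omega_tz_t,\qquad\delta=\frac{\log^3T}T,\qquad\varepsilon=(J+1)\delta,\qquad\kappa=\min\Big\{\frac{\log R}{2T},\frac1\varepsilon\Big\}.$$
The source is
$$\mu(y)\propto\exp\big(-2T^{d+2}e^{\kappa A(z)}/\kappa\big).$$
Under every expert the two blocks are independent.

Let $\mathcal U$ be a maximal $(\log^2T)/T$-separated set of unit vectors, so that $|\mathcal U|\asymp(T/\log^2T)^{d-1}$. With probability $1-O(1/T)$ the following hold for all $\mathbf u\in\mathcal U$.

(i) The sign patterns of $X'\mathbf u$ are distinct for distinct $\mathbf u$.

(ii) Every entry of $X'\mathbf u$ has absolute value at least $T^{-d-1}$.

(iii) For $\theta=X''\mathbf u$, the ratios $\theta_t/\omega_t$ are distinct, and every subinterval of $[-3/4,3/4]$ of length $\delta$ contains a $\theta_t$ from each class.

Indeed, one feature separates two directions at angle $\alpha$ with probability $\alpha/\pi$, so a given pair violates (i) with probability at most $e^{-c\log^2T}$. A given class misses a given interval of length $\delta/2$ with probability at most $e^{-c\log^2T}$. A given entry violates (ii) with probability $O(T^{-d-1})$. Union bounds prove the claim.

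Fix $\mathbf u\in\mathcal U$ and $\theta=X''\mathbf u$. The function $L_\lambda(z)=\langle\theta,z\rangle-\lambda A(z)$ is maximized by $z_t^\lambda=\mathbf 1\{\theta_t>\lambda\omega_t\}$. As $\lambda$ decreases from $1/2$ to $1/4$, (iii) shows that $A(z^\lambda)$ increases by at least $c/\delta$, in jumps of size at most $1$. So there is an interval $I\subset[0,T]$ of length at least $c/\delta$ such that each $s\in I$ satisfies $0\le s-A(z^\lambda)<1$ for some $\lambda\in[1/4,1/2]$.

Fix such $s$ and $\lambda$. For each nonzero digit $j\le J$ in the binary expansion of $s-A(z^\lambda)$, switch on one coordinate of class $j$ with $\theta_t\in[\lambda\omega_t-\delta,\lambda\omega_t]$. This produces $z^*$ with
$$|A(z^*)-s|\le1/T,\qquad L_\lambda(z^*)\ge\max L_\lambda-J\delta.$$

Take $\mathbf w=\beta\mathbf u$ with $\beta=T^{d+2}e^{\kappa s}/\lambda$. Then $T^{d+2}\le\beta\le4T^{d+2}\sqrt R\le R$. With $\varphi(x)=e^x-1-x$, the law of $z$ under this expert is proportional to $e^{2\beta\Psi(z)}$, where
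$$\Psi(z)=L_\lambda(z)-\frac\lambda\kappa\,\varphi\big(\kappa(A(z)-s)\big).$$
Since $\kappa\le T$ and $\varphi(x)\le x^2$ for $|x|\le1$, we have $\Psi(z^*)\ge\max L_\lambda-\varepsilon$.

Put $\Delta=9\sqrt{\varepsilon/\kappa}$ and $r=\sqrt{\kappa\varepsilon}\le1$. The function $\varphi(-x)/x^2$ decreases for $x>0$, so $|x|\ge9r$ implies
$$\varphi(x)\ge\varphi(-9r)\ge r^2\varphi(-9)\ge8r^2.$$
Thus $|A(z)-s|>\Delta$ implies $\Psi(z)\le\max L_\lambda-2\varepsilon$. All such $z$ together have probability at most $2^Te^{-2\beta\varepsilon}\le1/2$. By (ii), $y'$ equals the sign pattern of $X'\mathbf u$ with probability at least $1/2$. Hence this expert gives probability at least $1/4$ to the event
$$\{y'=\operatorname{sign}(X'\mathbf u),\ |A(z)-s|\le\Delta\}.$$

These events are disjoint when $\mathbf u$ ranges over $\mathcal U$ and $s$ over a $3\Delta$-separated subset of $I$. Consequently
$$S(\|\mathbf w\|\le R)\ge\frac{c\,|\mathcal U|}{\delta\Delta}\ge\frac{T^d\sqrt{\min\{\log R,T^2\}}}{(\log T)^{C}}.$$
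This completes the proof of Theorem 3. □

### D. Constrained and Markov Sources

The extremal sources above have extreme likelihood ratios. We now show that many familiar sources cost only a constant more than independent labels. A source has *$\Lambda$-bounded conditional odds* if $\mu(y)\le e^\Lambda\mu(y')$ whenever $y$ and $y'$ differ in one coordinate. Examples are fixed Markov chains with positive initial and transition probabilities, and Ising models with bounded degrees, couplings and fields, at any fixed temperature.

**Theorem 4.** *Let the features be spherical with fixed $d\ge3$.*

*(a) If $\mu$ is uniform on any nonempty subset of $\{-1,1\}^T$, then $\mathbf ES(\mathbb R^d)\le CT^{d-1}$.*

*(b) If $\mu$ has $\Lambda$-bounded conditional odds, then $\bar r_T^*(\mu,\infty)=(d-1)\log T+O(1)$, with a constant depending only on $d$ and $\Lambda$.*

For the uniform source and fixed $d\ge3$, this gives a new proof of the average regret formula in [10, Theorem 1].

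*Proof.* The lower bound in (b) follows from (3). For the upper bounds, let $\eta$ be as in Lemma 5. We claim that for all $\beta>0$,
$$\mathbf E\big[F'(\infty)-F'(\beta)\big]\le CT/\beta^2,\tag{11}$$
where in case (b) $C$ also depends on $\Lambda$. Let $Y\sim G_{\beta\eta}$.

In case (a), $-\log G_{\beta\eta}(y)\ge\beta(F'(\infty)-\langle\eta,y\rangle)$. Averaging over $Y$ gives
$$\beta\big(F'(\infty)-F'(\beta)\big)\le H(Y)\le\sum_tH(Y_t),$$
where $H$ is the entropy for fixed $\eta$. Given the other coordinates of $\eta$, the label $Y_t$ is either constant or has log-odds $2\beta\eta_t+\text{const}$. Binary entropy is an integrable function of the log-odds, and $\eta_t$ has bounded density. So $\mathbf EH(Y_t)\le C/\beta$, which proves (11).

In case (b),
$$F'(\infty)-F'(\beta)=\sum_t2|\eta_t|\Pr(Y_t\eta_t<0\mid\eta)\le\sum_t2|\eta_t|e^{\Lambda-2\beta|\eta_t|},$$
and integration gives (11).

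By Lemmas 4 and 5 and (11), the region $\|\mathbf w\|\ge T$ contributes $O(T^{d-1})$ to $\mathbf ES$. For $2\le b\le2T$, the shell $b/2\le\|\mathbf w\|\le b$ contributes at most
$$C(bT)^{(d-1)/2}\big(1+\sqrt{T/b}\big)=O\big(T^{d/2}b^{d/2-1}\big).$$
Since $d\ge3$, the sum over powers of two $b\le2T$ is $O(T^{d-1})$. The unit ball contributes $O(T^{d/2})$ by (10). □

Part (a) holds for every support, so it can be applied to type classes. This allows the source itself to be unknown.

Fix $k$ and a family $\mathcal B$ of $K$ distinct subsets of $\{0,\dots,k\}$, each containing $0$. The corresponding chain conditional random field consists of the experts
$$P(y|\mathbf x^T,\mathbf w,\alpha)\propto\exp\Big(\langle X\mathbf w,y\rangle+\sum_{B\in\mathcal B}\alpha_B\Phi_B(y)\Big),\qquad\Phi_B(y)=\sum_{t=1}^{T-k}\prod_{i\in B}y_{t+i}.\tag{12}$$
Taking all $K=2^k$ such subsets gives every homogeneous interaction of order $k$, up to boundary terms.

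**Theorem 5.** *For spherical features and fixed $d\ge3$, $k$ and $\mathcal B$, the average minimax regret of the class (12), with $(\mathbf w,\alpha)$ ranging over $\mathbb R^{d+K}$, is*
$$(d+K-1)\log T+O(1),$$
*with a constant depending on $d$ and $k$.*

*Proof.* The type $(\Phi_B(y))_B$ takes at most $(2T+1)^K$ values. The probability of $y$ is at most its conditional probability given its type. That conditional law is (1) with $\mu$ uniform on the type class, so Theorem 4(a) gives the upper bound.

For the lower bound let $D=d+K-1$. Fix $w_1=1$, and let $h=(w_2,\dots,w_d,\alpha)$ range over a small fixed open ball $\mathcal O\subset\mathbb R^D$ centered at zero. Choose $m=\lfloor T/(2k+1)\rfloor$ disjoint windows of $2k+1$ consecutive positions. Call a window *good* if, at each off-center position, the first feature coordinate has absolute value at least $1/2$.

If $\mathcal O$ is small enough, every maximizer of (12) agrees with the signs of those coordinates. At the center $t$ of a good window, its label is then the sign of
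$$\langle\mathbf w,\mathbf x_t\rangle+\langle\alpha,\chi\rangle,\qquad\chi_B=\sum_{j\in B}\ \prod_{i\in B\setminus\{j\}}y_{t+i-j},\tag{13}$$
whenever this is nonzero. Here $\chi$ is determined by the off-center features. Each good window thus defines a hyperplane in the space of $h$, and different windows are independent.

The monomials in (13) are distinct for distinct pairs $(B,j)$, so the possible vectors $\chi$ span $\mathbb R^K$. The support of $(\mathbf x_t,\chi)$ contains every such $\chi$ paired with every unit vector whose first coordinate is zero. The corresponding hyperplanes pass through $h=0$, and their normals span $\mathbb R^D$. Therefore, with some fixed probability $p>0$, any $D$ given windows are good and their hyperplanes meet in a single point of $\mathcal O$. Almost surely no other hyperplane passes through that point, because $\langle\mathbf w,\mathbf x_t\rangle$ has a density.

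The number of these vertices has mean $p\binom mD$ and variance $O(m^{2D-1})$. It is thus at least $cT^D$ with probability $1-O(1/T)$. In a generic direction, each vertex is the lowest point of its own cell of the arrangement, so at least $cT^D$ cells meet $\mathcal O$.

Almost surely the exponents in (12) are distinct affine functions of $h$ for distinct $y$. Each of these cells therefore contains a point of $\mathcal O$ with a unique maximizer. By (13), different cells give different maximizers. Scaling $(\mathbf w,\alpha)$ drives the probability of each maximizer to one. The Shtarkov sum is thus at least $cT^D$ with probability $1-O(1/T)$, and it is always at least $1$. □
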